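# A short proof of the convergence of real-time search with upper bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Upper-bounded LRTA\* is a real-time search algorithm that limits the cost of every problem solving trial. Shimbo and Ishida showed that it nevertheless converges to optimal solutions when its exploration parameter $\delta$ is at least 2. Their proof compares it with a second problem solver running LRTA\*, and then establishes convergence for LRTA\* with interrupted trials. We replace both steps with one invariant: in a trial without learning, the remaining limit is always at least the upper bound estimate plus twice the lower bound estimate of the current state. The invariant is verified by adding two inequalities. The proof is self-contained and allows arbitrary positive real costs and arbitrary tie-breaking. It also gives the convergence of weighted LRTA\* and of the combination of the two methods.

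*Keywords:* Real-time heuristic search; Convergence; Upper bounds; Weighted heuristics

## 1. Introduction

A real-time search agent chooses each action after inspecting only its immediate surroundings, so its first solution to a problem may be poor. Korf's Learning Real-Time A\* (LRTA\*) [6] makes up for this by learning. It raises its estimates of the distance to the goal as it moves, and after enough trials it follows only optimal paths. In the meantime, however, a cheap trial may be followed by a very expensive one.

Shimbo and Ishida [8] control this instability with *upper-bounded LRTA\**. Besides the lower bound estimate $h$, this algorithm keeps an upper bound estimate $u$. It refuses any move after which it cannot guarantee a total cost of at most $(1+\delta)u(s)$ for the trial, where $s$ is the initial state. Their main theorem [8, Theorem 4.14] says that these refusals do not prevent convergence to optimal solutions if $\delta\ge 2$.

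The difficulty is that the algorithm updates $h$ from its best neighbor but moves to its best *permitted* neighbor. It could conceivably repeat a bad path forever and learn nothing from it. The proof in [8] excludes this indirectly. It shows that an initial part of each trial is a possible run of LRTA\*, that LRTA\* converges even when its trials are cut off, and that the remaining parts of the trials do not disturb this convergence.

We give a direct argument. Let $x$ be the current state and $\theta$ the cost that may still be spent in the trial. We show that

$$\theta\ \ge\ u(x)+2h(x)$$

holds at the start of every trial and persists as long as $h$ does not change. During that time the inequality guarantees that the best neighbor is permitted. Since $h$ changes only finitely often, the theorem follows.

Section 2 defines the state space and the algorithm. Section 3 contains the whole proof, which relies on no result from the literature. Section 4 extends it to weighted heuristics. We compare it with earlier proofs in Section 5 and summarize in Section 6.

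## 2. Real-time search with upper bounds

The model and the algorithm in this section are those of [8].

### 2.1. State space and heuristic functions

A state space consists of a simple directed graph $(X,A)$ without loops, a real cost $k(x,y)$ for each action $(x,y)\in A$, an initial state $s$, and a set $G$ of goal states. We exclude the trivial case $s\in G$. If $(x,y)\in A$, we call $y$ a *neighbor* of $x$ and write $y\in \mathrm{Ngh}(x)$.

**Assumption 2.1.** The set $X$ is finite, all action costs are positive, and a goal is reachable from every state.

**Assumption 2.2** (*Undirected state space*). If $(x,y)\in A$, then $(y,x)\in A$ and $k(y,x)=k(x,y)$.

Let $k_{\min}>0$ be the smallest action cost, and let $h^*(x)$ be the least cost of a path from $x$ to a goal. Thus $h^*=0$ on $G$, and

$$h^*(x)=\min_{y\in \mathrm{Ngh}(x)}\,[k(x,y)+h^*(y)]\qquad (x\notin G). \tag{1}$$

A *heuristic function* maps $X$ to $[0,\infty]$. A heuristic function $h$ is *admissible* if $h\le h^*$. A heuristic function $u$ is *anti-consistent* if it vanishes on $G$ and every non-goal state $x$ has a neighbor $y$ with $k(x,y)+u(y)\le u(x)$. We call such a neighbor a *witness* for $x$.

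### 2.2. The upper-bounded LRTA\* algorithm

The algorithm has a parameter $\delta\in[0,\infty]$ and maintains two tables $h$ and $u$. Before the first trial, $h$ is set to an admissible function $h_0$, and $u$ to an anti-consistent function $u_0\ge h^*$. For example, $u_0$ may be $\infty$ at all non-goal states. Each later trial inherits the tables from its predecessor.

**Algorithm 1** (*One trial of upper-bounded LRTA\**). Set $x\leftarrow s$ and $\theta\leftarrow(1+\delta)u(s)$. While $x\notin G$, iterate the following steps.

(a) For every $y\in \mathrm{Ngh}(x)$, set

$$u(y)\leftarrow\min\{u(y),\ k(y,x)+u(x)\}. \tag{2}$$

(b) Set

$$h(x)\leftarrow\max\Big\{h(x),\ \min_{y\in \mathrm{Ngh}(x)}[k(x,y)+h(y)]\Big\}, \tag{3}$$

$$u(x)\leftarrow\min\Big\{u(x),\ \min_{y\in \mathrm{Ngh}(x)}[k(x,y)+u(y)]\Big\}. \tag{4}$$

(c) Call a neighbor $y$ *safe* if $k(x,y)+u(y)\le\theta$. Among the safe neighbors, select any $y$ that minimizes $k(x,y)+h(y)$.

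(d) Set $\theta\leftarrow\theta-k(x,y)$, and move by setting $x\leftarrow y$.

If $\theta=\infty$, it stays infinite throughout the trial, and all neighbors are safe.

We call a neighbor *greedy* if it minimizes $k(x,y)+h(y)$ among all neighbors, safe or not. The original LRTA\* applies rule (3) and moves to a greedy neighbor, without using $u$ or $\theta$.

## 3. Convergence of upper-bounded LRTA\*

### 3.1. Basic properties of the estimates

The first lemma says that learning stops. It holds for any sequence of applications of rule (3), so it does not presuppose that trials terminate.

**Lemma 3.1.** *The table $h$ always satisfies $h\le h^*$, and it changes only finitely many times over all trials.*

**Proof.** By (1), rule (3) preserves $h\le h^*$. By induction, every value stored in $h$ is an initial value $h_0(z)$ plus a sum of action costs. This sum has at most $(\max h^*)/k_{\min}$ terms, so only finitely many values can occur. Each change strictly increases one of the finitely many entries of $h$. □

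The second lemma says that the problem solver can always move.

**Lemma 3.2.** *The table $u$ always satisfies $u\ge h^*$ and is anti-consistent. The inequality $\theta\ge u(x)$ holds before and after every iteration, and step (c) always finds a safe neighbor.*

**Proof.** Every change made by (2) or (4) lowers some $u(z)$ to $k(z,z')+u(z')$, where $z'$ is a neighbor of $z$. The new value is at least $k(z,z')+h^*(z')\ge h^*(z)$. The change makes $z'$ a witness for $z$, the witnesses of other states remain witnesses, and goal values remain zero. This proves the first statement.

A trial starts with $\theta\ge u(x)$. If this holds when an iteration begins, it still holds in step (c), because $u$ never increases. A witness for $x$ is then safe. Safety of the selected neighbor $y$ means $\theta-k(x,y)\ge u(y)$, which is the required inequality after the move. □

### 3.2. The invariant

The next lemma is the heart of the proof. Along a greedy move of cost $k$ without learning, $u$ rises by at most $k$ while $h$ falls by at least $k$. Hence $u+2h$ falls at least as fast as $\theta$.

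**Lemma 3.3.** *Suppose that an iteration does not change $h$ and begins with*

$$\theta\ \ge\ u(x)+2h(x). \tag{5}$$

*Then the neighbor $y$ selected in this iteration satisfies*

$$k(x,y)+h(y)\ \le\ h(x), \tag{6}$$

*and (5) holds again after the move.*

**Proof.** Write $u$ for the table at the beginning of the iteration and $u'$ for the table in step (c). Let $y$ be any greedy neighbor. It satisfies (6), since rule (3) did not raise $h(x)$. Rule (2) and the symmetry of costs give

$$u'(y)\ \le\ k(x,y)+u(x).$$

Adding twice (6) to this inequality and cancelling $k(x,y)$, we obtain

$$k(x,y)+u'(y)+2h(y)\ \le\ u(x)+2h(x)\ \le\ \theta. \tag{7}$$

As $h(y)\ge0$, this shows that $y$ is safe. Thus all greedy neighbors are safe, and step (c) selects one of them. For the selected neighbor, (7) is precisely (5) after the move. □

### 3.3. Completeness and convergence

We can now prove the theorem of Shimbo and Ishida, together with the termination of every trial.

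**Theorem 3.4** (Convergence of upper-bounded LRTA\*). *Let Assumptions 2.1 and 2.2 hold, let $h_0$ be admissible, and let $u_0\ge h^*$ be anti-consistent. Run Algorithm 1 repeatedly, with any tie-breaking.*

1. *For every $\delta\ge0$, each trial reaches a goal at a cost of at most $(1+\delta)u(s)$, where $u(s)$ is taken at the start of the trial.*
2. *If $\delta\ge2$, then in all but finitely many trials the path traversed is optimal, and $h=h^*$ at every state on it.*

**Proof.** 1. By Lemma 3.2, a move is always available and $\theta$ stays nonnegative, which gives the cost bound. If $\theta$ is finite, each move lowers it by at least $k_{\min}$, so the trial ends. If $\theta=\infty$, then (5) holds trivially. By Lemmas 3.1 and 3.3, the table $h$ is eventually fixed, and each further move lowers the finite nonnegative number $h(x)$ by at least $k_{\min}$. Again the trial ends.

2\. By Lemma 3.1, all but finitely many trials leave $h$ unchanged. Consider such a trial. Since $\delta\ge2$ and $u(s)\ge h^*(s)\ge h(s)$, it starts with

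$$\theta=(1+\delta)u(s)\ \ge\ u(s)+2h(s).$$

By Lemma 3.3 and induction, all its moves satisfy (6). Let $z$ be a state on its path, and let $C$ be the cost of the path from $z$ onward. Summing (6) from $z$ to the goal gives $C\le h(z)$, and therefore

$$h^*(z)\ \le\ C\ \le\ h(z)\ \le\ h^*(z). \tag{8}$$

Hence $h(z)=h^*(z)$, and taking $z=s$ shows that the path is optimal. □

**Remark 3.5.** The constant 2 cannot be lowered. Given $0\le\delta<2$, choose $\alpha$ with $\delta/2<\alpha<1$. Take a triangle on the states $s,a,g$, with goal $g$ and costs

$$k(s,g)=1,\qquad k(s,a)=\alpha,\qquad k(a,g)=(1-\alpha)/2.$$

Let $u_0(s)=1$, $u_0(a)=\infty$ and $u_0(g)=0$. In every trial, step (c) is reached with $\theta=1+\delta$ and $u(a)=1+\alpha$. The state $a$ is not safe, because $1+2\alpha>1+\delta$. The problem solver therefore always pays 1, although $h^*(s)=(1+\alpha)/2<1$.

## 4. Variation: weighted real-time search

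Shimbo and Ishida also allow the initial heuristic to overestimate, either by a factor $1+\varepsilon$ or by an additive constant $e$. To treat both cases together, fix real numbers $\varepsilon,e\ge0$ and put

$$\bar h(x)=\begin{cases}0,& x\in G,\\ (1+\varepsilon)h^*(x)+e,& x\notin G.\end{cases}$$

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $h_0\le\bar h$. Repeatedly run either*

1. *LRTA\*, in a state space that may be directed; or*
2. *upper-bounded LRTA\*, under Assumption 2.2, with an anti-consistent $u_0\ge h^*$ and with $\delta\ge 2\bar h(s)/h^*(s)$.*

*Then every trial reaches a goal. In all but finitely many trials, the cost is at most $\bar h(s)$, and $h^*\le h\le\bar h$ at every visited state.*

**Proof.** If $x\notin G$ and $y$ attains the minimum in (1), then $k(x,y)+\bar h(y)\le\bar h(x)$. Hence rule (3) preserves $h\le\bar h$, and the proof of Lemma 3.1 applies with $\bar h$ in place of $h^*$.

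In case 1, every move is greedy, so (6) holds in every iteration that leaves $h$ unchanged. Once $h$ is fixed, each move lowers $h(x)$ by at least $k_{\min}$, so no trial is infinite.

In case 2, Lemmas 3.2 and 3.3 and the proof of Theorem 3.4(1) apply unchanged. Each trial starts with (5), because $\delta u(s)\ge\delta h^*(s)\ge2\bar h(s)\ge2h(s)$.

In both cases, all moves of a trial that leaves $h$ unchanged satisfy (6). Summing gives (8) with its last term replaced by $\bar h(z)$. □

Case 1 contains the completeness and convergence theorems for weighted LRTA\* [8, Theorems 3.4, 3.8, 3.10 and 3.13].

Case 2 with $e=0$ concerns the combined algorithm $\varepsilon\delta$-LRTA\*. It is presented in [8, Section 5.5] with an experiment but no theorem, and Bulitko [2] mentions the interplay of its two parameters as a topic for further study. Theorem 4.1 shows that its solution costs are eventually within a factor $1+\varepsilon$ of optimal whenever $\delta\ge2(1+\varepsilon)$.

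## 5. Related work

### 5.1. Shimbo and Ishida's proof

An early form of upper-bounded LRTA\* appeared in [5] under the name $\delta$-search. The only earlier complete proof of Theorem 3.4 known to us is that of [8]. After establishing the basic properties of the estimates and the termination of each trial, it proceeds in four stages.

1. It bounds $u$ along the traversed path in terms of the cost spent so far [8, Lemma 4.11].
2. It runs LRTA\* and upper-bounded LRTA\* side by side, and shows that they agree, up to ties, until the cost exceeds the initial value of $u(s)$ [8, Proposition 4.12].
3. It proves that LRTA\* converges when trials may be cut off [8, Proposition 4.13]. This uses an inequality between travel cost and the growth of $\sum_x h(x)$, summed over moves and then over trials [8, Lemmas A.1 and A.6], followed by a convergent-series argument.
4. It accounts for the update made at the cutoff point, and shows that updates made after that point eventually cease.

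Lemma 3.3 and the summation (8) replace these four stages. They involve one problem solver and no cutoffs, and the invariant refers only to the current state. Lemma 3.3 also gives termination when $\theta=\infty$, so no separate completeness theorem for LRTA\* is needed.

Several ingredients come from [8]. Our Lemma 3.2 condenses their Proposition 4.3 and Lemma 4.8, and termination under a finite limit is argued as in their Theorem 4.9. The bound on $u'(y)$ supplied by rule (2) also drives their Lemma 4.11. Moreover, Section 5.2 of [8] remarks that a trial without updates is optimal, and justifies this by the comparison in stage 2. Our contribution is the invariant (5), which proves that fact directly and makes the rest of the reduction unnecessary.

The finiteness of the number of changes to $h$ is also used in [8], where it is inferred from monotonicity and boundedness. With real costs one needs in addition that only finitely many values can occur. Lemma 3.1 supplies this by a routine count.

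### 5.2. Korf's LRTA\* and its extensions

The convergence of LRTA\* is due to Korf [6], and Barto, Bradtke and Singh [1] extended it to stochastic problems. The preservation of admissibility is standard in this literature. So is the plan of waiting until $h$ stops changing and then examining a trial without learning; see, for example, [8, Theorems 3.9 and 3.10] and Hernández and Baier [4, Theorem 7].

Bulitko and Lee [3] prove convergence for a framework that contains LRTA\*, weighted LRTA\* and two backtracking algorithms. That framework has no per-trial limit enforced through upper bound estimates, and so does not meet the difficulty resolved by Lemma 3.3.

### 5.3. McMahan, Likhachev and Gordon's Bounded RTDP

Bounded RTDP [7] also maintains lower and upper bounds, and its monotone upper bounds are the stochastic counterpart of anti-consistent heuristics. It uses the bounds to guide planning and to certify the resulting policy, whereas upper-bounded LRTA\* uses them to cap the cost of each executed trial.

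## 6. Summary and future directions

We have proved the convergence of upper-bounded LRTA\* from one observation: along a greedy move without learning, $u+2h$ decreases by at least the cost of the move. For $\delta\ge2$, the initial limit covers this quantity, so the limit can block a greedy move only in a trial in which $h$ changes. The same argument applies to weighted heuristics.

The symmetry of costs enters the invariant only through the bound $u'(y)\le k(x,y)+u(x)$. A natural next step is to look for a similar invariant in state spaces where undoing a move takes several actions.
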